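# Bounded Distortion Without Sparsity: Optimal Input-Aware Mechanisms Against $k$ Guesses and the Limits of Output Randomisation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The result of a secure computation leaks information about its inputs, and perturbing it by at most $\Delta$ can reduce this leakage. Ah-Fat and Huth computed optimal perturbations in linearithmic time under several restrictions: the function is sparse, the attacker has one guess, and either the prior is uniform or only deterministic perturbations compete. We remove these restrictions by allowing the mechanism to read the inputs. For every integer-valued function on $n$ input values, every prior and every $k$, we compute in $O(kn\log n)$ operations a mechanism that is optimal against $k$ guesses among all mechanisms of distortion at most $\Delta$. It is deterministic for uniform priors, and it reads only the output for sparse functions.

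We also study mechanisms that may read only the output, for arbitrary functions and one guess. For fixed $\Delta$ and $\varepsilon$, we find in linearithmic time the best deterministic one, and a randomised one within a factor $1+\varepsilon$ of the best. When $\Delta$ is part of the input, approximating the best deterministic one to within $1-\varepsilon$ bits is NP-hard, whereas plain truncation is always within one bit.

**Keywords:** Quantitative information flow, hard distortion, min-entropy, network flows

## 1 Introduction

Parties who compute a public function $f(Y,Z)$ of private inputs accept that its value will be published. Secure Multi-party Computation (SMC) hides everything else, but this value alone may let an observer guess a targeted input $Y$. A remedy is to publish a perturbed value. When large errors are unacceptable, the perturbation must stay within a bound $\Delta$ with certainty, and one wants the most private mechanism that obeys this bound.

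Ah-Fat and Huth [1] studied this problem for min-entropy and for mechanisms that post-process the output. Their two optimality theorems assume that $f$ is *$2\Delta$-sparse*: for fixed $y$, different values of $z$ give outputs more than $2\Delta$ apart. For uniform inputs, their greedy algorithm is optimal among all randomised post-processings [1, Thm. 4]. For non-uniform inputs, their dynamic programme is optimal among the deterministic ones [1, Thm. 6].

Sparsity is a strong assumption. For $\Delta\ge1$ it already fails for $y+z$ over an interval of values of $z$. In this paper we work without it.

**Contributions.** Let $n$ be the number of input values and let $W=2\Delta+1$.

1. For every function, joint prior and $k\ge1$, we compute in $O(kn\log n)$ operations a mechanism that is optimal against both $k-1$ and $k$ guesses among all mechanisms of distortion at most $\Delta$ (Theorem 2, our main result). This mechanism may read the inputs. The running time does not depend on $\Delta$.
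2. The same mechanism is deterministic when the prior is uniform, and is a post-processing of the output when $f$ is $2\Delta$-sparse. It thus strengthens both theorems of [1] in their own setting.
3. For post-processings, one guess, and arbitrary functions and priors, we compute the deterministic optimum in $O(n\log n+9^\Delta n)$ operations. We approximate the randomised optimum within a factor $1+\varepsilon$ in $O(n\log n+nW^2\log W/\varepsilon^2)$ operations (Theorems 3 and 5).
4. When $\Delta$ is part of the input, that deterministic optimum is NP-hard to approximate within $1-\varepsilon$ bits, and one bit is the exact threshold (Theorems 4 and 1). Computing that randomised optimum exactly, for correlated inputs, is as hard as box-constrained linear feasibility (Theorem 6).
5. For one guess, the supremum of our gain over the best post-processing is $\log(2-1/W)$ bits. On sparse functions, our largest gain over the dynamic programme of [1] is the same number (Theorems 1 and 7).

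**Outline of Paper.** Section 2 reviews earlier work, Section 3 explains our modelling choices and Section 4 gives definitions. Section 5 bounds the privacy of all mechanisms. Section 6 proves the main theorem, and Section 7 treats post-processings. Section 8 compares the classes of mechanisms. Section 9 discusses extensions and limitations, and Section 10 concludes. The two hardness proofs are in the appendices.

**Notations.** We write $[\![a;b]\!]$ for the set of integers from $a$ to $b$, and $t^+$ for $\max(t,0)$. The symbol $|\cdot|$ denotes cardinality for finite sets and total length for unions of real intervals. The logarithm $\log$ is binary and $\ln$ is natural.

## 2 Related Works

**Leakage under hard constraints.** Min-entropy leakage and its extension to gain functions, including $k$ guesses, were developed in [3, 4]. Bounded additive noise for SMC was optimised in [2], and output-dependent noise in [1]. Khouzani and Malacaria [5] cast leakage minimisation under hard constraints as convex programming, and showed that in general no single channel is optimal for all measures. The problems over randomised mechanisms considered here are linear programmes, so solvability in polynomial time is not the issue. We seek combinatorial solutions in nearly linear time.

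Liao et al. [6] treat hard distortion for maximal $\alpha$-leakage. Pääkkönen [7] optimises additive masks against one guess under a moment budget. The distinction between mechanisms that see all the data and those that see only the useful output appears in [8].

**Padding.** Reed and Reiter [9] and Simon et al. [10] hide the identity of a file by padding its size within an interval. The latter give algorithms that minimise min-entropy leakage, in both the deterministic and the randomised case. In that problem each secret has a single output value. By [1, Thm. 3], post-processing a sparse function against one guess reduces to that situation, so the randomised optimum in this special case is essentially due to [10]. We allow a secret to have many nearby outputs, and the attacker to have several guesses.

**Adversarial classification.** For one guess, an input-aware mechanism is the same object as an attack on a multiclass classifier on the line. Dai et al. [11] and García Trillos et al. [12] characterise optimal attacks through a linear programme on a conflict hypergraph and through multimarginal transport, respectively. Gnecco Heredia et al. [13] relate the integrality of that programme to perfect graphs. The conflict graphs that arise on the line belong to a class of cocomparability graphs studied by Brown et al. [14]. The formula for the optimal *value* when $k=1$ can be deduced from [11, 13, 14], and we do not claim it as new.

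**Techniques that we borrow.** The duality behind Theorem 2 is a weighted form of Greene's theorem on unions of chains in a partial order [15], a companion of the Greene–Kleitman theorem [16]. Proving it with minimum-cost flows follows Frank [17], and simultaneous optimality for two consecutive parameters also comes from this line of work. We add the translation to privacy against $k$ guesses, a network with only $O(n)$ arcs, and the extraction of a compact mechanism with the stated structure.

Theorem 1 uses a shifting argument in the manner of [19]. Theorem 5 solves a game by multiplicative weights [20, 21]. Theorem 4 rests on a hardness theorem of Guruswami and Lee [22]; encoding colouring as a vector load problem goes back at least to [23].

## 3 Objectives and Methodology

Three questions fix our model.

Q1 Which attackers do we consider?

Q2 What may the mechanism read?

Q3 How do we measure running time?

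**A1: Attackers.** The attacker knows $f$, the prior and the mechanism. She observes one published value and then names $k$ candidates for $Y$. For $k=1$, the negative logarithm of her success probability is the conditional min-entropy used in [1].

**A2: Access to the inputs.** The true output must stay hidden, so any perturbation has to be carried out inside the secure computation. The inputs are available there too, and using them can help.

**Example 1.** *Let $Y$ and $Z$ be independent and uniform on $\{1,2,3\}$, with $f(y,z)=y+z$ and $\Delta=1$. From the true output, the attacker guesses $Y$ with probability $5/9$. No post-processing of distortion $1$ lowers this number, as Theorem 7 will show. Publishing $z+2$ also has distortion at most $1$, and it reveals nothing about $Y$.*

Post-processings have an advantage of their own: they never reveal more than $f$ does about any secret. We therefore study both classes.

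**A3: Running time.** As in [1], the size parameter is the number $n$ of input values. The function and the prior are given as tables. We count arithmetic operations, comparisons and memory accesses.

## 4 Background

Let $\mathbb D\subseteq\mathbb D_Y\times\mathbb D_Z$ be a set of $n$ inputs, and let $X=(Y,Z)$ have an arbitrary distribution on $\mathbb D$. We call $y$ the *secret* of the input $(y,z)$. Fix $f\colon\mathbb D\to\mathbb Z$ and an integer $\Delta\ge0$. Put $\mathbb D_O=f(\mathbb D)$ and $W=2\Delta+1$.

**Definition 1.** *A $\Delta$-mechanism is a randomised function $\mathscr G$ from $\mathbb D$ to $\mathbb Z$ such that $|\mathscr G(x)-f(x)|\le\Delta$ with probability $1$ for every $x$. It is a randomised $\Delta$-approximation if the distribution of $\mathscr G(x)$ depends only on $f(x)$. It is a deterministic $\Delta$-approximation if $\mathscr G=h\circ f$ for an ordinary function $h$.*

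The two kinds of approximation are the post-processings of [1].

**Definition 2.** *The function $f$ is $2\Delta$-sparse if any two distinct inputs with the same secret have outputs more than $2\Delta$ apart.*

**Definition 3.** *For an integer $k\ge0$, the vulnerability of $\mathscr G$ to $k$ guesses is*
$$V_k(\mathscr G)=\sum_{o'\in\mathbb Z}\ \max_{B\subseteq\mathbb D_Y,\ |B|\le k}\Pr[Y\in B,\ \mathscr G(X)=o'].$$

Thus $-\log V_1(\mathscr G)$ is the min-entropy $\mathrm H(Y\mid\mathscr G(X))$. A factor $\alpha$ in vulnerability corresponds to $\log\alpha$ bits.

## 5 Decodable Sets

We first identify an obstacle that no mechanism can avoid.

**Definition 4.** *A set $C\subseteq\mathbb D$ is decodable if any two of its elements with different secrets have outputs more than $2\Delta$ apart. We set*
$$M_k=\max\{\Pr[X\in C_1\cup\dots\cup C_k] : C_1,\dots,C_k\text{ decodable}\},\qquad M_0=0.$$

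**Lemma 1.** *Every $\Delta$-mechanism satisfies $V_k(\mathscr G)\ge M_k$.*

*Proof.* Fix decodable sets $C_1,\dots,C_k$ and a published value $o'$. For each $j$, the elements of $C_j$ whose output is within $\Delta$ of $o'$ all have the same secret. If there are any such elements, let the attacker's $j$-th guess be that secret. Whenever $X\in C_j$, this guess is correct. □

Two simple approximations come within one bit of this bound. Let $I_a=[\![a;a+2\Delta]\!]$. The approximation $\mathscr G^{uni}$ adds to $f$ a noise that is uniform on $[\![-\Delta;\Delta]\!]$. For $s\in[\![0;W-1]\!]$, the truncation $\mathscr G^{trunc}_s$ publishes the centre of the interval $I_a$ that contains $f(x)$ and has $a\equiv s \pmod W$.

**Theorem 1.** *For every $f$, every prior and every $k\ge1$,*
$$\min_s V_k(\mathscr G^{trunc}_s)\le V_k(\mathscr G^{uni})\le\Big(2-\frac1W\Big)M_k\qquad\text{and}\qquad\max_sV_k(\mathscr G^{trunc}_s)\le2M_k .$$

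*Proof.* Let $\beta(a)=\max_{|B|\le k}\Pr[Y\in B,\ f(X)\in I_a]$, attained by a set $B_a$. By Definition 3,
$$V_k(\mathscr G^{uni})=\frac1W\sum_{a}\beta(a),\qquad V_k(\mathscr G^{trunc}_s)=\sum_{a\equiv s\ (\mathrm{mod}\ W)}\beta(a).$$
The first quantity is the average of the second over $s$, which gives the first inequality.

Let $A$ be a set of integers at mutual distance at least $2W-1$. Points of distinct intervals $I_a$ with $a\in A$ are at least $W>2\Delta$ apart. Let $C_j$ consist of the inputs whose output lies in some $I_a$ with $a\in A$ and whose secret is the $j$-th element of $B_a$. Each $C_j$ is decodable, and so $\sum_{a\in A}\beta(a)\le M_k$.

Summing this over the residue classes modulo $2W-1$ gives $\sum_a\beta(a)\le(2W-1)M_k$, which is the second inequality. A residue class modulo $W$ is the union of two classes modulo $2W$, which gives the third. □

## 6 Optimal Mechanisms for Arbitrary Functions

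We now attain $M_k$ exactly. Number the inputs $x_1,\dots,x_n$ so that their outputs satisfy $f_1\le\dots\le f_n$. Let $y_i$ be the secret of $x_i$, let $w_i=\Pr[X=x_i]$ and let $w_{\max}=\max_iw_i$. Define
$$\lambda(i)=|\{j:f_j<f_i-2\Delta\}|,\qquad\rho(i)=|\{j:f_j\le f_i\}|.$$
Both numbers depend only on $f_i$, and $\lambda(i)<i\le\rho(i)$.

The channel matrix of a mechanism can have far more than $n$ non-zero entries. We therefore use a compact description.

**Definition 5.** *A schedule consists of reals $0=T_0\le T_1\le\dots\le T_n$ and of possibly empty half-open intervals $J_i\subseteq[T_{\lambda(i)},T_{\rho(i)})$, for $i\in[\![1;n]\!]$, such that distinct inputs with the same secret have disjoint intervals. We call $[T_{j-1},T_j)$ slot $j$ and give it the label $f_j+\Delta$.*

*On input $x_i$, the mechanism of the schedule draws a uniform point of $J_i$ and publishes the label of the slot containing that point. If $J_i$ is empty, it publishes $f_i$.*

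A schedule is stored as $O(n)$ numbers. Its mechanism is evaluated by binary search, with one random draw.

**Lemma 2.** *The mechanism $\mathscr G$ of a schedule is a $\Delta$-mechanism, and for every integer $q\ge0$,*
$$V_q(\mathscr G)\le q\,T_n+\sum_{i=1}^n(w_i-|J_i|)^+ .$$

*Proof.* If slot $j$ meets $J_i$, then $\lambda(i)<j\le\rho(i)$. Hence $f_i-2\Delta\le f_j\le f_i$, and the label of slot $j$ is within $\Delta$ of $f_i$.

Let $U(o')$ be the union of the slots labelled $o'$, and put $\delta_i=(w_i-|J_i|)^+$. We have $|J_i|\Pr[\mathscr G(x_i)=o']=|J_i\cap U(o')|$, also when $J_i$ is empty. Since $w_i\le|J_i|+\delta_i$,
$$\Pr[X=x_i,\ \mathscr G(X)=o']\le|J_i\cap U(o')|+\delta_i\Pr[\mathscr G(x_i)=o'].$$
The intervals of one secret are disjoint. So for every set $B$ of at most $q$ secrets,
$$\Pr[Y\in B,\ \mathscr G(X)=o']\le q\,|U(o')|+\sum_{i=1}^n\delta_i\Pr[\mathscr G(x_i)=o'].$$
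Maximise over $B$, sum over $o'$, and use $\sum_{o'}|U(o')|=T_n$. □

It remains to find a schedule for which Lemmas 1 and 2 meet. We obtain it from a flow problem.

**Definition 6.** *The network $\mathcal N$ has the nodes $c_0,a_1,b_1,c_1,\dots,a_n,b_n,c_n$, with source $c_0$ and sink $c_n$. For each $i\in[\![1;n]\!]$ it has:*

1. *a paying arc $a_i\to b_i$, of capacity $1$ and profit $w_i$;*
2. *free arcs $c_{i-1}\to c_i$, $\ c_{\lambda(i)}\to a_i$, $\ a_i\to b_i$ and $b_i\to c_i$;*
3. *a free arc $b_{i^-}\to a_i$, where $i^-$ is the largest index below $i$ with secret $y_i$, if such an index exists.*

*Free arcs have infinite capacity and profit $0$.*

The network has at most $6n$ arcs. All of them go forward in the listed order of the nodes, so it is acyclic.

**Lemma 3.** *For every directed path in $\mathcal N$, the inputs $x_i$ such that the path visits $a_i$ form a decodable set.*

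*Proof.* Suppose that the path visits $a_i$ and later $a_j$, with $y_i\ne y_j$. Arcs that avoid the $c$-nodes preserve the secret. So between these two visits the path uses an arc $c_{\lambda(l)}\to a_l$. The order of the nodes gives $i\le\lambda(l)$ and $l\le j$. Therefore $f_i<f_l-2\Delta\le f_j-2\Delta$. □

The *residual network* of a flow $\varphi$ contains every unsaturated arc, with its profit. It also contains the reverse of every arc that carries positive flow, with the opposite profit. A real function $\pi$ on the nodes is *valid for $\varphi$* if $\pi(c_0)=0$ and $\pi(v)-\pi(u)\ge\mathrm{profit}(e)$ for every residual arc $e$ from $u$ to $v$. We write
$$r_i(\pi)=\big(w_i-\pi(b_i)+\pi(a_i)\big)^+ .$$

**Lemma 4.** *If $\pi$ is valid for an integral flow $\varphi$ of value $q$, then $q\,\pi(c_n)+\sum_ir_i(\pi)\le M_q$.*

*Proof.* For an arc $e$ of $\mathcal N$ from $u$ to $v$, let $g(e)=\mathrm{profit}(e)-\pi(v)+\pi(u)$. By flow conservation, the total profit of $\varphi$ equals $q\,\pi(c_n)+\sum_e\varphi(e)g(e)$. We evaluate the last sum arc by arc.

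- A free arc with positive flow is residual in both directions, so $g(e)=0$. Free arcs thus contribute nothing.
- If the paying arc of $x_i$ has flow $0$, it is residual, so $g(e)\le0$. It contributes $0=r_i(\pi)$.
- If it has flow $1$, its reverse is residual, so $g(e)\ge0$. It contributes $g(e)=r_i(\pi)$.

Hence the profit of $\varphi$ is $q\,\pi(c_n)+\sum_ir_i(\pi)$.

Since $\mathcal N$ is acyclic, $\varphi$ decomposes into $q$ paths, and each paying arc lies on at most one of them. By Lemma 3, the profit is at most the probability of a union of $q$ decodable sets. □

Algorithm 1 augments the flow $k$ times and reads a schedule from the last potentials.

---

**Algorithm 1** Optimal mechanism $\mathscr G^{FLOW}_k$

**Inputs:** $f$, the prior, $\Delta\ge0$, $k\ge1$

**Output:** a schedule

1. Sort the inputs, build $\mathcal N$, and let $\varphi_0$ be the zero flow.
2. For $q=1,\dots,k$:
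   - for each node $v$, let $\pi_q(v)$ be the largest profit of a path from $c_0$ to $v$ in the residual network of $\varphi_{q-1}$;
   - obtain $\varphi_q$ by sending one more unit along a simple residual path of largest profit from $c_0$ to $c_n$.
3. Put $\pi=\pi_k$ and $T_j=\pi(c_j)$ for all $j$.
4. If $f$ is $2\Delta$-sparse, put $(s_i,t_i)=(T_{\lambda(i)},T_{\rho(i)})$ for all $i$. Otherwise put $(s_i,t_i)=(\pi(a_i),\pi(b_i))$.
5. Return the $T_j$ and the intervals $J_i=[\,s_i,\ \min(t_i,\,s_i+w_{\max})\,)$.

---

**Theorem 2.** *For every $f$, every prior, every $\Delta\ge0$ and every $k\ge1$, Algorithm 1 returns a schedule in $O(kn\log n)$ operations. Its mechanism $\mathscr G^{FLOW}_k$ has the following properties.*

1. *For both $q=k-1$ and $q=k$, and for every $\Delta$-mechanism $\mathscr G$,*
$$V_q(\mathscr G^{FLOW}_k)=M_q\le V_q(\mathscr G).$$
2. *If $X$ is uniform on $\mathbb D$, the mechanism is deterministic.*
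3. *If $f$ is $2\Delta$-sparse, the mechanism is a randomised $\Delta$-approximation. If $X$ is also uniform, it is a deterministic $\Delta$-approximation.*

*Proof.* *The potentials.* Free arcs are always residual, so every node is always reachable from $c_0$. Suppose that the residual network of $\varphi_{q-1}$ has no cycle of positive profit, as is the case for $q=1$. Then $\pi_q$ is finite and valid for $\varphi_{q-1}$.

The arcs of the augmenting path satisfy their validity inequalities with equality, and hence so do their reverses. These reverses are the only arcs that can become residual. So $\pi_q$ is also valid for $\varphi_q$. In particular, the residual network of $\varphi_q$ has no cycle of positive profit. By induction, each $\varphi_q$ is an integral flow of value $q$, and $\pi=\pi_k$ is valid for both $\varphi_{k-1}$ and $\varphi_k$.

*Running time.* Sorting and scanning give $\lambda$, $\rho$, the indices $i^-$ and a test for sparsity in $O(n\log n)$ operations. We compute $\pi_1$ in one pass over the acyclic network. For $q\ge2$ we use the reweighting of [18], giving a residual arc $e$ from $u$ to $v$ the length
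$$\pi_{q-1}(v)-\pi_{q-1}(u)-\mathrm{profit}(e)\ \ge\ 0.$$
Shortest paths for these lengths are paths of largest profit. Dijkstra's algorithm finds them in $O(n\log n)$ operations, since there are $O(n)$ arcs.

*The output is a schedule.* Validity implies that $\pi$ does not decrease along free arcs. Hence $0=T_0\le\dots\le T_n$ and
$$T_{\lambda(i)}\le\pi(a_i)\le\pi(b_i)\le T_i\le T_{\rho(i)}.\tag{1}$$
So $J_i\subseteq[T_{\lambda(i)},T_{\rho(i)})$ in both cases of Line 4.

Let $i<j$ with $y_i=y_j$. If $f$ is not sparse, we use the path of free arcs from $b_i$ to $a_j$, which gives $t_i\le s_j$. If $f$ is sparse, then $f_i<f_j-2\Delta$, so $\rho(i)\le\lambda(j)$ and again $t_i\le s_j$. Thus $J_i$ and $J_j$ are disjoint.

*Property 1.* By (1), $t_i-s_i\ge\pi(b_i)-\pi(a_i)$. Since $w_i\le w_{\max}$,
$$(w_i-|J_i|)^+=(w_i-t_i+s_i)^+\le r_i(\pi).$$
For $q\in\{k-1,k\}$, Lemmas 2 and 4 now give
$$V_q(\mathscr G^{FLOW}_k)\le q\,\pi(c_n)+\sum_ir_i(\pi)\le M_q .$$
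Lemma 1 supplies the reverse inequality, for this mechanism and for every other.

*Property 2.* If all $w_i$ equal $1/n$, all values of $\pi$ are multiples of $1/n$. Each $J_i$ is then empty or of the form $[l/n,(l+1)/n)$ with $l$ an integer. Such an interval lies in a single slot.

*Property 3.* For sparse $f$, the interval $J_i$ depends only on $\lambda(i)$ and $\rho(i)$, hence only on $f_i$. The last assertion follows from Property 2. □

For $k=1$ no flow needs to be stored. The potentials are given by the single pass
$$\pi(a_i)=\max\big(T_{\lambda(i)},\pi(b_{i^-})\big),\qquad\pi(b_i)=\pi(a_i)+w_i,\qquad T_i=\max\big(T_{i-1},\pi(b_i)\big),$$
where the term $\pi(b_{i^-})$ is omitted if $i^-$ does not exist.

Property 1 covers two consecutive numbers of guesses. In general it cannot cover three, even for sparse functions and uniform priors.

**Example 2.** *Let $\Delta=1$, and let six equally likely inputs with distinct secrets have the outputs $0,2,2,4,4,6$. Sending the first three to $1$ and the others to $5$ gives $V_1=1/3$. Sending the middle four to $3$ gives $V_3=5/6$.*

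*Only the published value $3$ is compatible with more than three secrets. So for any mechanism, $1-V_3$ is the least of the four probabilities $\Pr[Y=y,\ \mathscr G(X)=3]$ of the middle secrets. Hence $V_3\le5/6$ forces all four to be sent to $3$ with certainty, and then $V_1=1/2$. No mechanism is optimal for both one and three guesses.*

## 7 Output-Only Randomisation

We now keep to the $\Delta$-approximations of [1] and to one guess, with no assumption on $f$ or on the prior. Write $P(y,o)=\Pr[Y=y,\ f(X)=o]$. Our first result solves problem (OPT) of [1] without sparsity, in linearithmic time for each fixed $\Delta$.

**Theorem 3.** *A deterministic $\Delta$-approximation that minimises $V_1$ among all deterministic $\Delta$-approximations can be computed in $O(n\log n+9^\Delta n)$ operations.*

*Proof.* The fibres of $h$ partition $\mathbb D_O$ into classes of diameter at most $2\Delta$. The vulnerability $V_1(h\circ f)$ is the sum, over the classes $S$, of
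$$\mu(S)=\max_y\sum_{o\in S}P(y,o).$$
Conversely, every such partition is realised by publishing $\min S+\Delta$ on each class $S$. So we seek a partition of least total cost. Its classes need not consist of consecutive outputs.

Let $o_1<\dots<o_m$ be the outputs, and let $K_j=\mathbb D_O\cap[\![o_j;o_j+2\Delta]\!]$. For $R\subseteq K_j$, let $F(j,R)$ be the least cost of such a partition of $\{o_j,\dots,o_m\}\setminus R$. Put $F(m+1,\emptyset)=0$. If $o_j\in R$, then $F(j,R)=F(j+1,R\setminus\{o_j\})$. Otherwise we choose the class of $o_j$:
$$F(j,R)=\min_{S:\ o_j\in S\subseteq K_j\setminus R}\Big(\mu(S)+F\big(j+1,(R\cup S)\setminus\{o_j\}\big)\Big).$$
These states exist because $K_j\setminus\{o_j\}\subseteq K_{j+1}$, where $K_{m+1}=\emptyset$. The optimum is $F(1,\emptyset)$, and the stored minimisers give the partition.

Since $|K_j|\le W$, each $j$ involves at most $3^W$ pairs $(R,S)$, which we store as bit masks. Each output belongs to at most $W$ of the sets $K_j$, so computing all the values $\mu(S)$ takes $O(W2^Wn)$ operations. Both contributions are $O(9^\Delta n)$. □

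Unless P = NP, the dependence on $\Delta$ cannot be made polynomial, even approximately.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Given $f$ and $\Delta$, it is NP-hard to find a deterministic $\Delta$-approximation whose min-entropy is within $1-\varepsilon$ bits of that of the best deterministic $\Delta$-approximation. This holds even when $Y$ and $Z$ are independent and uniform and $\Delta$ is written in unary.*

The proof is in Appendix A. By Theorem 1 and Lemma 1, truncation is always within one bit, so the threshold is exact. On the same instances, Algorithm 1 finds in linearithmic time a deterministic input-aware mechanism that is at least as private as every approximation.

We turn to randomised approximations. Let $V^\circ$ be the least value of $V_1$ over this class.

**Theorem 5.** *For $\Delta\ge1$ and $\varepsilon\in(0,1]$, a randomised $\Delta$-approximation with $V_1\le(1+\varepsilon)V^\circ$ can be computed in $O(n\log n+nW^2\log W/\varepsilon^2)$ operations.*

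*Proof.* We use the following bound [21, Thm. 2.1]. A learner has $W$ actions, each of initial weight $1$, and a parameter $0<\eta\le1/2$. In round $t$ it plays its normalised weights $p_t$ and then receives a loss vector $\ell_t\in[0,1]^W$, which may depend on $p_t$. It multiplies the weight of each action $a$ by $1-\eta\ell_t(a)$. Then, for every distribution $p$ on the actions,
$$\sum_t\langle p_t,\ell_t\rangle\le(1+\eta)\sum_t\langle p,\ell_t\rangle+\frac{\ln W}{\eta}.\tag{2}$$

For an output randomisation $\mathscr H$ and a guessing rule $\gamma\colon\mathbb Z\to\mathbb D_Y$, put
$$\Phi(\mathscr H,\gamma)=\sum_{o,o'}\mathscr H(o'\mid o)\,P(\gamma(o'),o).$$
Then $V_1(\mathscr H\circ f)=\max_\gamma\Phi(\mathscr H,\gamma)$, which is convex in $\mathscr H$.

Let $d(o)=\max_yP(y,o)$, and choose a maximising secret for each $o$. Fix a residue class modulo $W$. The inputs whose output lies in this class, and whose secret is the one chosen for that output, form a decodable set. By Lemma 1, $\sum_od(o)\le WM_1\le WV^\circ$, as in [1, Thm. 2].

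Outputs with $d(o)=0$ are published unchanged. Every other output $o$ gets a learner with the actions $[\![o-\Delta;o+\Delta]\!]$. In round $t$ the learners' distributions define $\mathscr H_t$. Let $\gamma_t$ maximise $\Phi(\mathscr H_t,\cdot)$, and give the learner of $o$ the loss $P(\gamma_t(o'),o)/d(o)$ on action $o'$.

Let $\mathscr H^\circ$ attain $V^\circ$. Apply (2) with $p=\mathscr H^\circ(\cdot\mid o)$, multiply by $d(o)$ and sum over $o$. After $\tau$ rounds this gives
$$\sum_{t=1}^\tau V_1(\mathscr H_t\circ f)\le(1+\eta)\sum_{t=1}^\tau\Phi(\mathscr H^\circ,\gamma_t)+\frac{W\ln W}{\eta}V^\circ\le\Big((1+\eta)\tau+\frac{W\ln W}\eta\Big)V^\circ .$$
Take $\eta=\varepsilon/2$ and $\tau=\lceil4W\ln W/\varepsilon^2\rceil$. By convexity, the average of $\mathscr H_1,\dots,\mathscr H_\tau$ has vulnerability at most $(1+\varepsilon)V^\circ$.

After one initial sort, a round scans the inputs with output within $\Delta$ of $o'$, for each value $o'$ within $\Delta$ of $\mathbb D_O$. Each input is scanned $O(W)$ times, so a round takes $O(nW)$ operations. □

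The next theorem, proved in Appendix B, explains why we settle for an approximation here.

**Theorem 6.** *Let $A$ be a rational $m\times d$ matrix, given by its $N$ non-zero entries, and let $b\in\mathbb Q^m$. In $O(N+m+d)$ operations one can construct $f$, $\Delta$ and a possibly correlated prior on $O(N+m+d)$ inputs such that $V^\circ=1/|\mathbb D_Y|$ if and only if $A\xi=b$ has a solution $\xi\in[0,1]^d$.*

Computing $V^\circ$ exactly in $O(n\log n)$ operations for all $\Delta$ would therefore decide arbitrary box-constrained linear systems in a nearly linear number of arithmetic operations.

## 8 Evaluation

We compare the classes of mechanisms by an exact worst-case analysis; we report no experiments. By Theorems 1 and 2, the best deterministic $\Delta$-approximation is at most $\log(2-1/W)$ bits behind our mechanism. The next result shows that each of the two restrictions, determinism and access to the output only, can cost this much on its own.

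**Theorem 7.** *Let $\Delta\ge1$.*

1. *There are a $2\Delta$-sparse function and a prior for which $\mathscr G^{FLOW}_1$ is a randomised $\Delta$-approximation with no min-entropy leakage, while every deterministic $\Delta$-approximation has $V_1\ge(2-1/W)M_1$.*
2. *Let $f(y,z)=y+z$, with $X$ uniform on $[\![1;N]\!]\times[\![1;W]\!]$. No randomised $\Delta$-approximation has $V_1$ below $V_1(f)$, while $V_1(f)/V_1(\mathscr G^{FLOW}_1)\to2-1/W$ as $N\to\infty$.*

*Proof.* *Part 1.* Let $\mathbb D_Z$ be a single point, and let $f(y,z)=y$ for $y\in[\![1;2W-1]\!]$. Give $y$ the weight $\min(y,2W-y)$. These weights sum to $W^2$, and we normalise them to obtain the prior.

A decodable set has at most two elements. A single element has weight at most $W$. A decodable pair $y<y'$ has $y'-y\ge W$, hence weight at most $y+2W-y'\le W$. So $M_1=1/W$, which is also the prior vulnerability of $Y$. Theorem 2 gives the first assertion.

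For a deterministic $h$, the class of $W$ lies in $[\![a;a+W-1]\!]$ for some $a\in[\![1;W]\!]$, and its largest weight is $W$. The point $a-1$, if it exists, has weight $a-1$. The point $a+W$, if it exists, has weight $W-a$. Neither lies in the class of $W$, and they are too far apart to share a class. Therefore $W^2V_1(h\circ f)\ge W+(a-1)+(W-a)=2W-1$.

*Part 2.* There are $N+W-1$ outputs, so $V_1(f)=(N+W-1)/(NW)$. For each $o'$, the outputs within $\Delta$ of $o'$ all lie in $[\![y+1;y+W]\!]$ for some secret $y$. Guessing this $y$ shows that every $\mathscr H$ of distortion at most $\Delta$ satisfies
$$V_1(\mathscr H\circ f)\ge\frac1{NW}\sum_{o'}\sum_{o\in\mathbb D_O}\mathscr H(o'\mid o)=V_1(f).$$

Now let $C$ be decodable, and suppose that it has $s\in[\![1;W]\!]$ elements with secret $y$. The number of integers within $\Delta$ of their outputs is at least $s+W-1\ge s(2W-1)/W$. For different secrets these sets of integers are disjoint, and all of them lie in an interval of $N+2W-2$ integers. Hence $|C|\le W(N+2W-2)/(2W-1)$, and
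$$\frac{V_1(f)}{M_1}\ge\frac{2W-1}{W}\cdot\frac{N+W-1}{N+2W-2}.$$
Conversely, $V_1(f)\le V_1(\mathscr G^{uni})\le(2-1/W)M_1$ by Theorem 1. Since $V_1(\mathscr G^{FLOW}_1)=M_1$, the limit follows. □

For $\Delta=1$ the gap is $\log(5/3)\approx0.74$ bits. It tends to one bit as $\Delta$ grows.

## 9 Discussion and Future Works

**Other secrets.** We assume neither independence nor a product domain. To protect any function $\sigma(x)$ of the input, such as the parity considered in the experiments of [1], it suffices to rename each input $x$ as $(\sigma(x),x)$.

**Attackers who supply an input.** If the attacker chooses an input of the computation, Algorithm 1 can be run separately for each of her possible choices. The combined mechanism is then optimal whichever choice she makes.

**Limitations.** Optimality refers to one release, a specified secret and a specified prior. An input-aware mechanism may reveal more than $f$ does about other secrets, such as $Z$. As in [1], the running time is measured in the number of input values, which grows exponentially with the number of parties. We have not studied the cryptographic cost of evaluating a schedule securely.

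**Open problems.** We do not know whether $V^\circ$ can be computed exactly in linearithmic time for each fixed $\Delta$, since the instances of Theorem 6 need a growing $\Delta$. We also do not know whether the factor $k$ in Theorem 2 can be removed.

## 10 Conclusion

When the mechanism may read the inputs, optimal privacy under a hard distortion bound needs neither sparsity nor uniformity. For any fixed number of guesses, an optimal mechanism can be computed in linearithmic time. When the mechanism may read only the output and the attacker has one guess, linearithmic time still suffices for fixed $\Delta$: exactly for deterministic mechanisms, and to any fixed accuracy for randomised ones. For unbounded $\Delta$, no polynomial-time algorithm for deterministic post-processing improves the one-bit guarantee of truncation by a constant, unless P = NP.

## References

[1] P. Ah-Fat and M. Huth. Protecting private inputs: Bounded distortion guarantees with randomised approximations. *Proceedings on Privacy Enhancing Technologies*, 2020(3):284–303.

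[2] P. Ah-Fat and M. Huth. Optimal accuracy-privacy trade-off for secure computations. *IEEE Transactions on Information Theory*, 65(5), 2019.

[3] G. Smith. On the foundations of quantitative information flow. In *FoSSaCS*, 2009.

[4] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith. Measuring information leakage using generalized gain functions. In *CSF*, 2012.

[5] MHR Khouzani and P. Malacaria. Leakage-minimal design: Universality, limitations, and applications. In *CSF*, 2017.

[6] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon. Privacy under hard distortion constraints. arXiv:1806.00063, 2018.

[7] J. Pääkkönen. Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget. arXiv:2611.16066, 2026.

[8] Y. O. Basciftci, Y. Wang, and P. Ishwar. On privacy-utility tradeoffs for constrained data release mechanisms. In *Information Theory and Applications Workshop*, 2016.

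[9] A. C. Reed and M. K. Reiter. Optimally hiding object sizes with constrained padding. arXiv:2108.01753, 2021.

[10] S. Simon, C. Petrui, C. Pinzón, and C. Palamidessi. Minimizing information leakage under padding constraints. arXiv:2209.04379, 2022.

[11] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng, and P. Mittal. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. In *NeurIPS*, 2023.

[12] N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676, 2022.

[13] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne, and Y. Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory. In *AISTATS*, 2025.

[14] D. E. Brown, B. M. Flesch, and L. J. Langley. Interval $k$-graphs and orders. arXiv:1602.08669, 2016.

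[15] C. Greene. Some partitions associated with a partially ordered set. *Journal of Combinatorial Theory A*, 20, 1976.

[16] C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory A*, 20, 1976.

[17] A. Frank. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory B*, 29, 1980.

[18] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19, 1972.

[19] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

[20] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

[21] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8, 2012.

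[22] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38, 2018. Also ECCC TR14-043.

[23] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33, 2004.

# Appendices

## A Proof of Theorem 4

We use the following consequence of the main theorem of Guruswami and Lee [22]. For all fixed integers $Q,\kappa,L\ge2$, given a $Q\kappa$-uniform hypergraph, it is NP-hard to distinguish these two cases:

- **Yes:** there is a colouring of the vertices with $\kappa$ colours in which every edge contains each colour at least $Q-1$ times.
- **No:** every colouring with at most $L$ colours has a monochromatic edge.

Take $Q=\kappa^2$ and $L=2\kappa Q$, with $\kappa$ so large that
$$(2\kappa-1)Q>2^{1-\varepsilon}\,\kappa(Q+\kappa-1).\tag{3}$$
This is possible because $(2\kappa-1)Q/(\kappa(Q+\kappa-1))$ tends to $2$.

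**Construction.** Let the vertices be $1,\dots,N$, none of them isolated. Put $\Delta=\kappa^2+N$ and $\mathbb D_Z=[\![1;Q\kappa]\!]$. For $j\in[\![1;\kappa-1]\!]$ put $\theta_j=j(\kappa+1)$. There are two kinds of secrets.

- Each edge $e$ is a secret. As $z$ varies, $f(e,z)$ takes each value $\kappa^2+v$ with $v\in e$ once. We call these *vertex outputs*.
- Each $j\in[\![1;\kappa-1]\!]$ is a secret, called a *marker*. It has the *left outputs* $\theta_j-t$ for $t\in[\![1;j]\!]$, and the *right outputs* $\theta_j+2\Delta+t$ for $t\in[\![1;\kappa-j]\!]$. As $z$ varies, $f(j,z)$ takes each of these $\kappa$ values $Q$ times.

The prior is uniform on $\mathbb D_Y\times\mathbb D_Z$.

The left outputs of marker $j$ fill $[\![j\kappa;\,j\kappa+j-1]\!]$, which lies below all vertex outputs. Its right outputs fill $2\Delta+[\![j\kappa+j+1;\,(j+1)\kappa]\!]$, which lies above them. So no marker shares an output with another secret.

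For a deterministic approximation $h\circ f$, call $h(o)-\Delta$ the *anchor* of $o$. The distortion bound says exactly that this anchor lies in $[\![o-2\Delta;o]\!]$. The *load* of an anchor is the largest number of inputs with a common secret whose outputs have this anchor. Then $nV_1(h\circ f)$ is the sum of the loads.

**Yes case.** We use the anchors $\kappa,2\kappa,\dots,\kappa^2$ as follows.

- The output of a vertex of colour $t$ gets the anchor $t\kappa$.
- The left output $\theta_j-t$ gets the anchor $t\kappa$.
- The right output $\theta_j+2\Delta+t$ gets the anchor $(j+t)\kappa$.

In the first two cases, the anchor is positive and at most the output, and the output is at most $\Delta$. In the third case, $\theta_j+t\le(j+1)\kappa\le(j+t)\kappa\le2\Delta$. So the distortion bound holds in all three.

Each marker has exactly $Q$ inputs at each anchor. Each edge has at most $Q\kappa-(\kappa-1)(Q-1)=Q+\kappa-1$ vertices of any one colour. Hence $nV_1\le\kappa(Q+\kappa-1)$.

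**No case.** We show that $nV_1(h\circ f)\ge(2\kappa-1)Q$ for every $h$. Each anchor in use has load at least $1$, so we may assume that at most $L$ anchors are used. Colour each vertex by the anchor of its output. Some edge is monochromatic, so some anchor $a^*$ has load at least $\kappa Q$.

Let $j\in[\![0;\kappa-1]\!]$ be the number of thresholds $\theta_1<\dots<\theta_{\kappa-1}$ that are at most $a^*$.

- If $j\ge1$, the left outputs of marker $j$ have anchors below $\theta_j\le a^*$. So the anchors below $a^*$ have total load at least $jQ$.
- If $j\le\kappa-2$, the right outputs of marker $j+1$ have anchors above $\theta_{j+1}>a^*$. So the anchors above $a^*$ have total load at least $(\kappa-j-1)Q$.

Both bounds hold trivially for the excluded values of $j$. The total load is therefore at least $\kappa Q+jQ+(\kappa-j-1)Q=(2\kappa-1)Q$.

**Conclusion.** By (3), an approximation within $1-\varepsilon$ bits of the optimum has $nV_1<(2\kappa-1)Q$ in the Yes case. No deterministic approximation satisfies this in the No case. The construction has polynomial size with $\Delta$ in unary, and $V_1$ is computable in polynomial time. Finding such an approximation thus distinguishes the two cases. □

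## B Proof of Theorem 6

We first make $A$ non-negative. For each variable $\xi_j$, add a variable $\bar\xi_j\in[0,1]$ and the equation $\xi_j+\bar\xi_j=1$. Replace each term $-\alpha\xi_j$ with $\alpha>0$ by $\alpha\bar\xi_j-\alpha$, and move the constant to the right-hand side. This preserves feasibility and increases the size by at most a constant factor. We keep the names $A,b,m,d$ for the new system, and append a zero row with index $0$ and $b_0=0$.

Let $R_i=\sum_jA_{ij}$ and $K=1+\max_i(R_i+|b_i|)$. Take $\mathbb D_Y=[\![0;m]\!]$, $f(y,z)=z$ and $\Delta=d$. The inputs with secret $i$ are:

- $(i,-d)$, with weight $K-b_i$;
- $(i,j)$, with weight $A_{ij}$, for each $j\in[\![1;d]\!]$ such that $A_{ij}>0$;
- $(i,d+1)$, with weight $K-R_i+b_i$.

All weights are positive, and those of each secret sum to $2K$. We normalise them to obtain the prior, so $Y$ is uniform. A maximum is at least an average, with equality only when all terms agree. Hence $V_1(\mathscr G)\ge1/(m+1)$, with equality exactly when $\mathscr G(X)$ is independent of $Y$.

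Suppose that $A\xi=b$ with $\xi\in[0,1]^d$. Send the output $-d$ to $0$ and the output $d+1$ to $1$. Send each output $j\in[\![1;d]\!]$ to $0$ with probability $\xi_j$, and to $1$ otherwise. The distortion is at most $d$. Each secret $i$ sends the weight $K-b_i+(A\xi)_i=K$ to $0$. So the published value is independent of $Y$, and $V^\circ=1/(m+1)$.

Conversely, suppose that $V^\circ=1/(m+1)$. Then some $\mathscr H$ of distortion at most $d$ makes $\mathscr H(f(X))$ independent of $Y$. Put $\xi_j=\Pr[\mathscr H(j)\le0]$, or $\xi_j=0$ if column $j$ of $A$ is zero. The distortion bound forces $\mathscr H(-d)\le0$ and $\mathscr H(d+1)\ge1$. Therefore
$$2K\Pr[\mathscr H(f(X))\le0\mid Y=i]=K-b_i+(A\xi)_i .$$
By independence, this number does not depend on $i$. It equals $K$ for $i=0$, and so $A\xi=b$. □
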